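# Worst-Case False Alarm Probability of Polarization Radar Detection With Regularized Kronecker Covariance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how large the false alarm probability of the normalized matched filter can be, over all Kronecker-structured compound Gaussian clutter, when the filter uses the robust shrinkage Kronecker estimator (RSKE). The answer is governed by two effective dimensions $k_i=\max\{(1-\rho_i)N_i,1\}$, where $N_1,N_2$ are the space-time and polarization dimensions and $\rho_1,\rho_2$ are the shrinkage factors. If $k_1k_2>1$ and the sample size exceeds $\max(k_1/k_2,k_2/k_1)+1$, every false alarm level can be guaranteed by a threshold that does not depend on the clutter. About one sample below this bound, there are cases in which the RSKE exists but every nontrivial threshold has worst-case false alarm probability one. We then find the exact worst case in two limits. For many samples and integer $k_i$, it equals, at all levels below $e^{-2}$, the false alarm probability of the known-covariance filter in dimension $k_1k_2$. When the sample size is proportional to $N_1$, it need not be monotone in the sample size.

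## I. Introduction

A radar detector needs a threshold that controls false alarms without knowledge of the clutter. In compound Gaussian clutter, the normalized matched filter (NMF) [2] removes the dependence on the texture. With an equivariant estimate of the covariance matrix (CM), it also has a constant false alarm rate (CFAR) with respect to the CM. For polarization radar, where the CM is a Kronecker product, this property is analyzed in [3].

Training samples are often scarce, which has motivated shrinkage versions of Tyler's estimator [4]–[6]. Xie *et al.* [1] introduced the RSKE, which shrinks each Kronecker factor toward the identity. They use it in the NMF and set the threshold by Monte Carlo trials. Shrinkage destroys equivariance, so a threshold calibrated for one sea state need not be valid for another. We ask how far the false alarm probability can rise, and whether some threshold is valid for all clutter.

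The closest earlier results are due to Couillet, Kammoun and Pascal [7] and Kammoun *et al.* [8]. For the unstructured shrinkage estimator and a given sequence of CMs of bounded norm, they obtain the high-dimensional limit of the false alarm probability and estimate it consistently. For Kronecker models without shrinkage, the sample sizes needed for existence are studied in [9], [10]. To our knowledge, the supremum of the false alarm probability over the CM has not been determined for the RSKE or for its unstructured special case. We call this supremum the *size* of the detector.

### A. Contributions

1. We give a finite-sample condition under which the size can be made arbitrarily small. It cannot be lowered by more than one sample in general, and existence of the RSKE is not a substitute for it.
2. We determine the large-sample limit of the size, with no restriction on the conditioning of the CM. We also give a closed-form threshold that remains valid for data-driven shrinkage factors.
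3. We extend the limiting false alarm formula of [7], [8] to the RSKE and maximize it over the clutter. The worst case degenerates at certain integer ratios of effective dimension to sample size. These lie strictly inside the range where the RSKE exists.

### B. Organization

Section II defines the detector and treats finite sample sizes. Section III derives the two limits and the resulting thresholds. Section IV evaluates the formulas, and Section V concludes. The propositions are proved in the appendices.

## II. The RSKE-Based Detector and Its Size

### A. Signal Model

Index 1 refers to the space-time factor and index 2 to the polarization factor, and $N=N_1N_2$. In the absence of a target, the cell under test $Y_0$ and the $L$ training samples are

$$Y_l=\sqrt{\tau_l}\,R_1^{1/2}X_lR_2^{1/2}\in\mathbb C^{N_1\times N_2},\qquad l=0,\dots,L.$$

Here $R_i\succ0$, the textures $\tau_l>0$ are arbitrary, and all entries of the $X_l$ are independent $\mathcal{CN}(0,1)$. For $\rho_1,\rho_2\in(0,1)$, let

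$$\kappa_i=(1-\rho_i)N_i,\qquad k_i=\max(\kappa_i,1),\qquad k=k_1k_2 .$$

The RSKE of [1] is the positive-definite solution of

$$\begin{aligned}
\widehat R_1&=\frac{\kappa_1}{L}\sum_{l=1}^L\frac{Y_l\widehat R_2^{-1}Y_l^H}{\operatorname{Tr}(\widehat R_1^{-1}Y_l\widehat R_2^{-1}Y_l^H)}+\rho_1I,\\
\widehat R_2&=\frac{\kappa_2}{L}\sum_{l=1}^L\frac{Y_l^H\widehat R_1^{-1}Y_l}{\operatorname{Tr}(\widehat R_1^{-1}Y_l\widehat R_2^{-1}Y_l^H)}+\rho_2I.
\end{aligned}\tag{1}$$

The case $N_2=1$ is the unstructured estimator of [4]–[6]. For a target with space-time and polarization steering vectors $s_1,s_2$, the NMF statistic is

$$\Lambda=\frac{|s_1^H\widehat R_1^{-1}Y_0\widehat R_2^{-1}s_2|^2}{(s_1^H\widehat R_1^{-1}s_1)(s_2^H\widehat R_2^{-1}s_2)\operatorname{Tr}(\widehat R_1^{-1}Y_0\widehat R_2^{-1}Y_0^H)}\in[0,1].$$

We set $\Lambda=1$ if (1) has no solution. The size at threshold $\delta\in(0,1)$ is

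$$\mathcal P_L(\delta)=\sup_{R_1,R_2\succ0}\Pr(\Lambda>\delta).$$

By unitary equivariance, the size does not depend on $s_1,s_2$. We may therefore take the $R_i$ diagonal and maximize over the steering vectors as well. The scales of the $R_i$ are irrelevant.

### B. Effective Dimensions

Put $P_i=R_i^{1/2}\widehat R_i^{-1}R_i^{1/2}$ and $T_i=\rho_iR_i^{-1}$, and define

$$q_l=\operatorname{Tr}(P_1X_lP_2X_l^H),\qquad Z_l=q_l^{-1/2}P_1^{1/2}X_lP_2^{1/2},$$

$$\widehat M_1=\frac1L\sum_{l=1}^LZ_lZ_l^H,\qquad \widehat M_2=\frac1L\sum_{l=1}^LZ_l^HZ_l .$$

Then (1) becomes

$$\kappa_i\widehat M_i=I-P_i^{1/2}T_iP_i^{1/2},\qquad i=1,2.\tag{2}$$

These are the stationarity equations of

$$\mathcal L(P_1,P_2)=\frac1L\sum_{l=1}^L\log q_l+\sum_{i=1}^2\frac{\operatorname{Tr}(T_iP_i)-\log\det P_i}{\kappa_i}.\tag{3}$$

This function is geodesically convex (g-convex) [1], [11], and the trace terms make it strictly so. Hence a solution of (2) is unique and minimizes (3).

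Since $\operatorname{Tr}\widehat M_i=1$, (2) implies

$$\widehat M_i\preceq I/k_i,\qquad P_i\preceq T_i^{-1},\qquad \operatorname{Tr}(T_iP_i)=N_i-\kappa_i.\tag{4}$$

Thus, whatever the clutter, no direction of factor $i$ carries more than a fraction $1/k_i$ of the whitened training power. The next lemma describes the cell under test. Throughout, $\|\cdot\|$ is the spectral norm.

**Lemma 1:** Let $1=a_1\ge a_2\ge\cdots$ and $1=b_1\ge b_2\ge\cdots$ be the eigenvalues of $P_1/\|P_1\|$ and $P_2/\|P_2\|$. Given the training data, $\Pr(\Lambda>\delta)$ is at most

$$F_\delta(a,b)=\prod_{(i,j)\ne(1,1)}\Big(1+\frac{\delta}{1-\delta}a_ib_j\Big)^{-1}.$$

Equality holds if each $R_i^{-1/2}s_i$ is a leading eigenvector of $P_i$.

*Proof:* After vectorization, $\Lambda=|u^HD^{1/2}x|^2/x^HDx$. Here $x$ is standard Gaussian, $u$ is a unit vector, and $D$ has eigenvalues $a_ib_j$, which we list as $1=d_1\ge\dots\ge d_N$. The alarm event is $x^H(D^{1/2}uu^HD^{1/2}-\delta D)x>0$. The largest eigenvalue of this form is at most $1-\delta$. By interlacing, the others are at most $-\delta d_N,\dots,-\delta d_2$. With independent unit exponentials $E_j$, the probability is therefore at most

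$$\Pr\Big((1-\delta)E_1>\delta\sum_{j\ge2}d_jE_j\Big)=F_\delta(a,b).$$

All these bounds are equalities if $Du=u$. ∎

### C. Size With Finitely Many Samples

**Proposition 1:** Let $\chi=\max(k_1/k_2,k_2/k_1)$.

1. If $L>\chi+1$, the RSKE exists almost surely. If also $k>1$, then $\mathcal P_L(\delta)\to0$ as $\delta\to1$.
2. Suppose that $L\kappa_2<\kappa_1<LN_2$, that $\kappa_1$ is not an integer, and that $L$ divides $\lfloor\kappa_1\rfloor$. Then the RSKE exists almost surely, but $\mathcal P_L(\delta)=1$ for every $\delta<1$.

*Proof:* See Appendix A.

*Remark 1:* Take an integer $\kappa_2$ and let $\kappa_1$ be slightly above $L\kappa_2$. Part 2 then applies with $\chi$ arbitrarily close to $L$. So the condition in Part 1 cannot be replaced by $L>\chi-\epsilon$ for any $\epsilon>0$.

*Remark 2:* The condition in Part 1 has the form of the existence condition of [9] for the unregularized estimator, with $k_i$ in place of $N_i$. When $k_1>k_2>1$, shrinking the polarization factor more strongly makes it harder to satisfy.

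## III. Choice of the Detection Threshold

### A. Large Sample Support

Let $a,b$ be nonnegative nonincreasing vectors of lengths $N_1,N_2$ with $a_1=b_1=1$. With independent unit exponentials $E_{ij}$, define

$$\omega_{ij}=\mathbb E\frac{a_ib_jE_{ij}}{\sum_{i',j'}a_{i'}b_{j'}E_{i'j'}},\qquad
\mathcal C=\Big\{(a,b):\sum_j\omega_{1j}\le\frac1{k_1},\ \sum_i\omega_{i1}\le\frac1{k_2}\Big\}.$$

**Proposition 2:** Fix the dimensions and shrinkage factors. For every $\delta\in(0,1)$,

$$\mathcal P_\infty(\delta):=\lim_{L\to\infty}\mathcal P_L(\delta)=\max_{(a,b)\in\mathcal C}F_\delta(a,b).\tag{5}$$

If $(1-\delta)^{k-1}\le e^{-2}$, then

$$(1-\delta)^{\lceil k_1\rceil\lceil k_2\rceil-1}\le\mathcal P_\infty(\delta)\le(1-\delta)^{k-1},\tag{6}$$

and the upper bound is attained if and only if $k_1$ and $k_2$ are integers.

*Proof:* See Appendix B.

With a known CM, the NMF has false alarm probability $(1-\delta)^{N-1}$. For integer $\kappa_i$, shrinkage therefore changes the worst case exactly as if the dimension had dropped from $N$ to $(1-\rho_1)(1-\rho_2)N$.

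The threshold can also adapt to milder clutter. The matrices $P_i^{1/2}T_iP_i^{1/2}$ and $\rho_i\widehat R_i^{-1}$ have the same eigenvalues. By (2), the quantity

$$\widehat k_i:=\frac1{\|\widehat M_i\|}=\frac{\kappa_i}{1-\rho_i/\|\widehat R_i\|}\in[k_i,N_i]$$

can thus be computed from the RSKE.

**Corollary 1:** Let $0<\alpha\le e^{-2}$ and $\widehat\delta=1-\alpha^{1/(\widehat k_1\widehat k_2-1)}$. Let $\rho_1,\rho_2\in(0,1)$ be chosen from the training data by any rule that keeps $\widehat k_1\widehat k_2\ge k_0$ for a constant $k_0>1$. Then

$$\limsup_{L\to\infty}\ \sup_{R_1,R_2\succ0}\Pr(\Lambda>\widehat\delta)\le\alpha .$$

For fixed shrinkage factors with $k>1$, the supremum converges to $\alpha$.

*Proof:* See Appendix B.

The corollary covers the oracle approximating and cross-validation rules of [1], once they are clipped to meet its assumptions.

### B. Low Sample Support

Now fix $N_2,\rho_1,\rho_2$, and let $N_1,L\to\infty$ with $\kappa_1/L\to c\in(0,N_2)$. Let $\mathcal P_L^K$ be the size when $R_1$ and $R_2$ are restricted to condition numbers at most $K$. Define

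$$\mathcal H=\Big\{h\in(0,1)^{N_2}:\ \sum_jh_j=c,\ \ h_{\max}<c/\kappa_2\Big\},$$

$$\nu(h)=\frac{1-h_{\max}}{c\,h_{\max}}\Big(\sum_j\frac{h_j}{1-h_j}\Big)\Big(\sum_jh_j(1-h_j)\Big),\qquad \nu_*=\inf_{h\in\mathcal H}\nu(h).$$

**Proposition 3:** For every $\zeta>0$,

$$\lim_{K\to\infty}\limsup_{L\to\infty}\mathcal P_L^K(\zeta/\kappa_1)=\lim_{K\to\infty}\liminf_{L\to\infty}\mathcal P_L^K(\zeta/\kappa_1)=e^{-\nu_*\zeta}.\tag{7}$$

Moreover:

1. If $c<k_2$, then $k_2-c\le\nu_*\le\lceil k_2\rceil-c$.
2. If $k_2\le c<N_2$, then $\nu_*=\{c\}(1-\{c\})/c$, where $\{c\}$ is the fractional part of $c$.

*Proof:* See Appendix C.

*Remark 3:* For $c<k_2$, the threshold

$$\delta=\frac{\log(1/\alpha)}{k_1k_2-k_1^2/L}$$

guarantees level $\alpha$ in the sense of (7). It is asymptotically the smallest such threshold when $k_2$ is an integer. In contrast, $\nu_*=0$ at every integer $c\in[k_2,N_2)$, and there no threshold of order $1/N$ controls false alarms. These ratios are the high-dimensional counterpart of the divisibility condition in Proposition 1.

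## IV. Numerical Results

All values below are evaluations of the formulas. No simulation is involved.

We first take $N_1=8$ and $N_2=3$, as in [1], and $\alpha=10^{-4}$. For large $L$, calibration in white clutter gives $\delta=0.330$. Table I lists the size at this threshold and the smallest threshold of size $\alpha$.

**Table I.** Large-sample size and threshold.

| $\rho_1$ | $\rho_2$ | $k$ | Size at $\delta=0.330$ | Threshold of size $10^{-4}$ |
|---|---|---|---|---|
| 1/8 | 1/3 | 14 | $5.5\times10^{-3}$ | 0.508 |
| 1/4 | 1/3 | 12 | $1.2\times10^{-2}$ | 0.567 |
| 1/2 | 1/3 | 8 | $6.1\times10^{-2}$ | 0.732 |
| 1/8 | 2/3 | 7 | $9.0\times10^{-2}$ | 0.785 |

With the same dimensions and $(\rho_1,\rho_2)=(0.2,0.3)$, we have $(\kappa_1,\kappa_2)=(6.4,2.1)$. Every level can be guaranteed when $L\ge5$. For $L=3$, the RSKE exists but no level below one can be guaranteed.

Finally, let $N_2=3$ and $\rho_2=1/3$ in Proposition 3. Then $\nu_*=2-c$ for $c\le2$, and $\nu_*=(c-2)(3-c)/c$ for $2\le c<3$. Starting from $c=2$, discarding one fifth of the training data raises $\nu_*$ from $0$ to $0.1$.

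## V. Conclusions

The RSKE-based NMF is not CFAR, but its worst-case false alarm probability is controlled by the effective dimensions of the two factors. Their ratio determines a sample size that suffices for uniform control, and their product determines the large-sample threshold.

The results have three limits. Proposition 1 does not classify every $L\le\chi+1$. For noninteger effective dimensions, the exact values in (5) and in Part 1 of Proposition 3 are finite-dimensional optimization problems. The upper bound in (7) lets the condition number grow after the dimension, whereas Propositions 1 and 2 are uniform over all CMs.

## Appendix A: Proof of Proposition 1

Take $T_i=\operatorname{diag}(t_{i1}\le t_{i2}\le\cdots)$, and let $\mathcal E_f$ be the span of the first $f$ coordinate vectors. The letter $C$ denotes finite positive constants. They may depend on $X_1,\dots,X_L$, the dimensions and the $\kappa_i$, but not on the $T_i$ or $P_i$.

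**A lower bound on the likelihood.** Invariant theory is applied to Kronecker likelihoods in [10]. The use of highest weight vectors as potentials comes from [13].

Call $(m_1,m_2,w)$ *attainable* if there are $W_1,\dots,W_L\in\mathbb C^{N_1\times N_2}$ with $\sum_l\|W_l\|_F^2=1$ such that these three vectors are the nonincreasing spectra of $\sum_lW_lW_l^H$, of $\sum_lW_l^HW_l$, and of the Gram matrix of the $W_l$.

Mumford's theorem [12] (see [13, Sec. 2] for tensors) states that the attainable triples form a convex polytope with rational vertices. It also gives, for each rational point, an integer $d\ge1$ and a nonzero polynomial $\Phi$ such that

$$\Phi\big((z_lG_1X_lG_2^T)_l\big)=\Phi\big((X_l)_l\big)\prod_lz_l^{dw_l}\prod_{i,j}(G_i)_{jj}^{dm_{ij}}\tag{8}$$

for all invertible lower triangular $G_1,G_2$ and nonzero scalars $z_l$.

Write $P_i=G_i^HG_i$ with $G_i$ lower triangular, and let $\pi_{ij}=|(G_i)_{jj}|^2$. Then $\prod_j\pi_{ij}=\det P_i$ and $\pi_{ij}\le(P_i)_{jj}$. Apply (8) to $G_1$, $\overline{G_2}$ and $z_l=q_l^{-1/2}$. The arguments on the left have unit Frobenius norm, so the left side is bounded. Almost surely, $\Phi$ is nonzero at every permutation of the sample. Hence, for all $P_1,P_2\succ0$ and all permutations $\sigma$,

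$$\sum_lw_{\sigma(l)}\log q_l\ge\Xi-C,\qquad \Xi:=\sum_{i,j}m_{ij}\log\pi_{ij}.\tag{9}$$

Taking convex combinations of the vertices extends (9) to every attainable triple.

Put $e_{ij}=1/\kappa_i-m_{ij}$. Averaging (9) over $\sigma$ gives

$$\mathcal L\ge\sum_i\kappa_i^{-1}\operatorname{Tr}(T_iP_i)-\sum_{i,j}e_{ij}\log\pi_{ij}-C.$$

If all $e_{ij}>0$, then on each sublevel set of $\mathcal L$ the traces of the $P_i$ are bounded and the $\pi_{ij}$ are bounded away from zero. The sublevel sets are then compact, and the RSKE exists.

**Part 1, Step 1: an attainable triple.** By symmetry assume $k_1\ge k_2$. Cut $[0,1]$ into consecutive intervals $I_1,I_2,\dots$ of length $1/k_1$, the last possibly shorter. Cut it likewise into intervals $J_1,J_2,\dots$ of length $1/k_2$. Label the intersections $I_i\cap J_j$ of positive length cyclically by $1,\dots,L$, from left to right. If $I_i\cap J_j$ has label $l$, put $|I_i\cap J_j|^{1/2}$ in entry $(i,j)$ of $W_l$.

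Each interval contains at most $\lceil\chi\rceil+1\le L$ intersections. So each $W_l$ has at most one nonzero entry per row and per column. The $W_l$ also have disjoint supports. All three matrices in the definition of attainability are therefore diagonal, and $m_{1j}=|I_j|$, $m_{2j}=|J_j|$, padded with zeros.

We have $I_1\subseteq J_1$, and $J_1$ contains only $\lceil\chi\rceil<L$ intersections. The first intersection can thus be relabeled without losing these properties. At least one of the two labelings has nonconstant $w$, and we use that one.

To obtain existence, repeat the construction with $k_i$ slightly increased whenever $\kappa_i\ge1$. This is possible because $\kappa_i<N_i$ and $L>\chi+1$, and it makes all $e_{ij}$ positive. The remaining steps use the original $k_i$.

**Step 2: the $q_l$ are comparable.** Let $r_i=\lceil k_i\rceil$, and scale $T_i$ so that $t_{ir_i}=1$. We have $0\le e_{ij}\le1/\kappa_i$, with $e_{ij}=0$ for $j<r_i$ and $e_{ij}=1/\kappa_i$ for $j>r_i$. Set $S=\sum_{i,j}e_{ij}\log t_{ij}$.

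Evaluating (3) at $P_i=\operatorname{diag}_j(\min(1,1/t_{ij}))$ gives $\min\mathcal L\le S+C$. For arbitrary $P_i$, on the other hand,

$$\Xi+\sum_i\frac{\operatorname{Tr}(T_iP_i)-\log\det P_i}{\kappa_i}\ge\sum_{i,j}e_{ij}(t_{ij}\pi_{ij}-\log\pi_{ij})\ge S.$$

Hence $L^{-1}\sum_l\log q_l\le\Xi+C$ at the RSKE. The $L!$ numbers $\sum_lw_{\sigma(l)}\log q_l-\Xi$ are bounded below by (9), and their mean is bounded above. So they are all bounded. Comparing permutations that exchange two unequal weights yields

$$q_l\le Cq_{l'}\qquad\text{for all }1\le l,l'\le L.\tag{10}$$

**Step 3: a lower bound on $q_l$.** We claim that the RSKE satisfies

$$\|P_1\|\,\|P_2\|\le Cq_l,\qquad 1\le l\le L.\tag{11}$$

Almost surely the following holds. If subspaces $U_i\subseteq\mathcal E_{f_i}$ of dimensions $n_i\ge1$ satisfy $U_1^HX_lU_2=0$ for all training samples, then

$$Ln_1n_2\le n_1(f_1-n_1)+n_2(f_2-n_2).\tag{12}$$

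Indeed, each pair of subspaces imposes $Ln_1n_2$ independent linear conditions on the sample. The pairs form a manifold whose complex dimension is the right side of (12). If (12) fails, the samples admitting such a pair form a null set.

Suppose (11) fails along a sequence of pairs $(T_1,T_2)$. Let $\lambda_{i,1}\ge\lambda_{i,2}\ge\cdots$ be the eigenvalues of $P_i$, with $\lambda_{i,N_i+1}=0$. Pass to a subsequence on which the eigenvectors converge, and on which all $\lambda_{1,j}\lambda_{2,j'}/q_1$ and $t_{ij}\lambda_{i,j'}$ converge in $[0,\infty]$.

Choose a coordinatewise maximal pair $(n_1,n_2)$ with $\lambda_{1,n_1}\lambda_{2,n_2}/q_1\to\infty$. Maximality gives

$$\lambda_{i,n_i+1}/\lambda_{i,n_i}\to0,\qquad \lambda_{1,n_1+1}\lambda_{2,n_2+1}/q_1\to0.$$

Let $\Pi_i$ project onto the leading $n_i$ eigenvectors of $P_i$, and let $U_i$ be the range of its limit. By (10),

$$\Pi_1X_l\Pi_2\to0,\qquad (I-\Pi_1)Z_l(I-\Pi_2)\to0.\tag{13}$$

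Let $f_i$ count the indices $j$ for which $t_{ij}\lambda_{i,n_i}$ stays bounded. By (4), $\lambda_{i,n_i}(\Pi_i)_{jj}\le(P_i)_{jj}\le1/t_{ij}$. Thus $U_i\subseteq\mathcal E_{f_i}$, and (12) applies.

The space $\mathcal E_{f_1}\cap\ker\Pi_1$ has dimension at least $f_1-n_1$. For $z$ in this space, $\xi=P_1^{-1/2}z$ lies in $\ker\Pi_1$, and

$$\xi^HP_1^{1/2}T_1P_1^{1/2}\xi\le t_{1f_1}\lambda_{1,n_1+1}\|\xi\|^2=o(1)\|\xi\|^2.$$

Using (2), then (13), then (4), we obtain

$$\frac{f_1-n_1}{\kappa_1}\le\operatorname{Tr}\big((I-\Pi_1)\widehat M_1\big)+o(1)\le\operatorname{Tr}(\Pi_2\widehat M_2)+o(1)\le\frac{n_2}{k_2}+o(1).$$

So $(f_1-n_1)/n_2\le k_1/k_2$. Symmetrically, $(f_2-n_2)/n_1\le k_2/k_1$. Now (12) gives $L\le\chi+1/\chi\le\chi+1$, a contradiction.

**Step 4: conclusion.** By (11), $\widehat M_1\preceq CP_1/\|P_1\|$. Computing its trace in the eigenbasis of $P_1$ gives $1\le1/k_1+Ca_2$. Since $k>1$ and $k_1\ge k_2$, we have $k_1>1$, and hence $a_2\ge1/C$.

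By Lemma 1, the conditional false alarm probability tends to zero almost surely along any sequence of CMs and thresholds $\delta\to1$. Dominated convergence proves Part 1.

**Part 2.** Write $\lfloor\kappa_1\rfloor=pL$ and $r=pL+1$. Then $r\le N_1$ and $p<N_2$. Place $r$ entries equal to $r^{-1/2}$ in the matrices $W_l$, using distinct rows and distinct (matrix, column) pairs. The resulting triple has $m_{1j}\le1/r<1/\kappa_1$ and $m_{2j}\le L/r<1/\kappa_2$. So the RSKE exists almost surely.

Let $H_l=(\kappa_1/L)Z_l^HZ_l$. From $\kappa_1\widehat M_1\preceq I$ we get $H_l\preceq I$. Thus $\widehat M_2\preceq(L/\kappa_1)I$, and (2) gives

$$(1-L\kappa_2/\kappa_1)\,T_2^{-1}\preceq P_2\preceq T_2^{-1}.\tag{14}$$

Take $T_1=\operatorname{diag}(I_r,nI)$ and $T_2=\operatorname{diag}(1,n,n^2,\dots)$, and let $n\to\infty$.

Since $H_l\preceq I$ and $\operatorname{Tr}H_l=\kappa_1/L>p$, the $(p+1)$th eigenvalue of $H_l$ is bounded away from zero. By $P_1\preceq I$ and (14), it is at most $Cn^{-p}/q_l$. Hence $q_l\le Cn^{-p}$. The lower bound in (14) now gives

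$$(X_l^HP_1X_l)_{jj}\le Cn^{j-1}q_l\to0,\qquad j\le p.$$

Consider any limit point of $P_1$. By (4), it is supported on $\mathcal E_r$ and has trace at least $r-\kappa_1>0$. It annihilates the projections onto $\mathcal E_r$ of the first $p$ columns of every training matrix $X_l$. These are $r-1$ independent Gaussian vectors. The limit is therefore a positive multiple of $vv^H$, where $v$ is their unit normal in $\mathcal E_r$.

By (14), every limit point of $P_2$ is a positive multiple of the projector onto $\mathcal E_1$. Choose $s_1$ and $s_2$ to be first coordinate vectors. Almost surely $v^Hs_1\ne0$ and $v^HX_0s_2\ne0$, so

$$\Lambda=\frac{|(P_1X_0P_2)_{11}|^2}{(P_1)_{11}(P_2)_{11}\,q_0}\to1 .$$

Hence $\Pr(\Lambda>\delta)\to1$ for every $\delta<1$. ∎

## Appendix B: Proof of Proposition 2 and Corollary 1

For fixed $P_1,P_2$, let $M_i=\mathbb E\widehat M_i$. By phase symmetry, $M_1$ and $M_2$ are diagonal in the eigenbases of $P_1$ and $P_2$. Their entries are the row sums and column sums of $\omega$, which we call its marginals. The identity $1/y=\int_0^\infty e^{-sy}ds$ gives

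$$\omega_{ij}=\phi(a_ib_j),\qquad \phi(d)=\int_0^\infty\frac d{1+sd}\prod_{i,j}(1+sa_ib_j)^{-1}ds.\tag{15}$$

Since $\phi$ is strictly increasing, the marginals are ordered like $a$ and $b$.

**Upper bound in (5).** For a unit vector $u$, the functions $u^HZ_lZ_l^Hu$ and $u^HZ_l^HZ_lu$ of $X_l$ take values in $[0,1]$. Their superlevel sets have the form $\{x:x^HAx>0\}$, where $x=\operatorname{vec}X_l$. Such sets form a class of Vapnik–Chervonenkis dimension at most $N^2$. The uniform law of large numbers [14], integrated over the levels, gives

$$\epsilon_L:=\sup_{P_1,P_2\succ0}\max_i\|\widehat M_i-M_i\|\to0\quad\text{almost surely}.\tag{16}$$

The variable $\epsilon_L$ depends on neither the CM nor the shrinkage factors. By (4), the spectra $(a,b)$ of the RSKE satisfy the constraints defining $\mathcal C$ up to $\epsilon_L$. Both $\omega$ and $F_\delta$ are continuous on the compact set of all pairs $(a,b)$. Lemma 1 therefore gives $\limsup_L\mathcal P_L(\delta)\le\max_{\mathcal C}F_\delta$.

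**Lower bound in (5).** First suppose that $a,b$ are positive and that $\kappa_iM_i\prec I$ at $P_1^\circ=\operatorname{diag}a$, $P_2^\circ=\operatorname{diag}b$. Choose the clutter for which $T_i=(I-\kappa_iM_i)(P_i^\circ)^{-1}$. Then $(P_1^\circ,P_2^\circ)$ is the stationary point of the strictly g-convex function $\mathbb E\mathcal L$.

The functions $\log q_l$ are locally Lipschitz, uniformly in the data. Hence $\mathcal L\to\mathbb E\mathcal L$ almost surely, uniformly on compact sets, and the RSKE converges to $(P_1^\circ,P_2^\circ)$. With first coordinate steering vectors, Lemma 1 gives $\Pr(\Lambda>\delta)\to F_\delta(a,b)$.

It remains to approximate every point of $\mathcal C$ by such pairs. Temporarily normalize $a,b$ as probability vectors, in any order. The marginals at $a\propto e^x$, $b\propto e^y$ are the gradient of

$$J(x,y)=\mathbb E\log\sum_{i,j}e^{x_i+y_j}E_{ij}.$$

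This function is strictly convex modulo adding constants to $x$ or $y$, and the same holds on any smaller supports. The marginals have the same supports as $a,b$. Thus the map from $(a,b)$ to the marginals is a continuous injection of a product of simplices into itself.

Since $J\ge\max_ix_i+\max_jy_j+\mathbb E\log E_{11}$, every pair of positive probability vectors is a gradient of $J$. By compactness, the map is a homeomorphism. Now mix the marginals of a point of $\mathcal C$ with a small amount of the uniform distributions. Since $1/N_i<1/\kappa_i$, the preimages are approximating pairs of the required kind. This proves (5).

**Proof of (6).** For the lower bound, let $a$ and $b$ consist of $\lceil k_1\rceil$ and $\lceil k_2\rceil$ ones, followed by zeros.

For the upper bound, fix $(a,b)\in\mathcal C$. We first combine its two constraints. Substituting $d=e^y$ and $s=e^r$ in (15) gives

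$$\phi(e^y)=\int_{\mathbb R}\frac{e^{y+r}}{1+e^{y+r}}\prod_{i,j}(1+e^ra_ib_j)^{-1}dr.$$

The integrand is jointly log-concave in $(y,r)$. Integrating out a variable preserves log-concavity [15], so $\log\phi(e^y)$ is concave. Since $a_i,b_j\le1$, it follows that $\phi(1)\phi(a_ib_j)\le\phi(a_i)\phi(b_j)$. Summing over $i,j$ and using $\sum_{i,j}\omega_{ij}=1$, we get

$$\omega_{11}\le\Big(\sum_i\omega_{i1}\Big)\Big(\sum_j\omega_{1j}\Big)\le\frac1k.\tag{17}$$

We next turn this bound on a mean into a tail bound. Put

$$\psi_d(r)=\log(1-d+de^r),\qquad \Gamma=\sum_{i,j}\psi_{a_ib_j},\qquad x=-\log(1-\delta).$$

Then $F_\delta=e^{x-\Gamma(x)}$. Substituting $s=e^r-1$ in (15) gives $\omega_{11}=\int_0^\infty e^{-\Gamma(r)}dr$. Let $\xi$ be exponential with rate $k$. By (17) and Jensen's inequality,

$$1\ge k\omega_{11}=\mathbb Ee^{k\xi-\Gamma(\xi)}\ge e^{1-\mathbb E\Gamma(\xi)}.$$

Integration by parts then gives $\mathbb E\Gamma'(\xi)=k\,\mathbb E\Gamma(\xi)\ge k$.

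Let $U$ be uniform on $[0,x]$, and let $\Delta(r)=\Pr(U>r)-\Pr(\xi>r)$. This function vanishes at $0$, is concave on $[0,x]$, and is negative for $r\ge x$. So it is nonnegative up to some $r_0$ and nonpositive afterwards. The hypothesis on $\delta$ says that $k>1$ and $x\ge2/(k-1)$. Hence

$$\int_0^\infty e^r\Delta(r)\,dr=\frac{e^x-1}x-\frac k{k-1}>\frac x2-\frac1{k-1}\ge0 .$$

The function $e^{-r}\psi_d''(r)=d(1-d)/(1-d+de^r)^2$ is nonincreasing. Therefore

$$\mathbb E\psi_d'(U)-\mathbb E\psi_d'(\xi)=\int_0^\infty\psi_d''\Delta\,dr\ge e^{-r_0}\psi_d''(r_0)\int_0^\infty e^r\Delta\,dr\ge0,$$

and the last inequality is strict for $0<d<1$. Summing gives $\Gamma(x)/x=\mathbb E\Gamma'(U)\ge k$, that is, $F_\delta\le(1-\delta)^{k-1}$.

Equality forces $a$ and $b$ to be zero-one vectors. Their numbers of ones satisfy $r_i\ge k_i$ and $r_1r_2=k$, so $k_i=r_i$. Conversely, the two bounds in (6) coincide for integer $k_i$. ∎

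**Proof of Corollary 1.** Apply Step 1 of Appendix A with $N_i$ in place of $k_i$. It shows that, for large $L$, the RSKE almost surely exists for all shrinkage factors simultaneously.

By (16), its spectra satisfy the constraints of $\mathcal C$, with $\widehat k_i$ in place of $k_i$, up to $\epsilon_L$. The function $F_{\widehat\delta}(a,b)$ is continuous in $(a,b,\widehat k_1,\widehat k_2)$ on the compact set where $\widehat k_i\in[1,N_i]$ and $\widehat k_1\widehat k_2\ge k_0$. By the proof of (6), it is at most $\alpha$ when the constraints hold exactly. Compactness and Lemma 1 give the first claim.

For white clutter and fixed shrinkage factors, $P_i\to I$ and $\widehat k_i\to N_i$. The false alarm probability then tends to $\alpha$. ∎

## Appendix C: Proof of Proposition 3

Consider any sequence of CMs with condition numbers at most $K$, and any steering vectors. Take the $T_i$ diagonal with entries $t_{ij}\in[1,K]$. Let $u$ and $v$ be the unit vectors along $R_1^{-1/2}s_1$ and $R_2^{-1/2}s_2$.

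Pass to a subsequence on which $T_2$ and $v$ converge. We also require that the measures with masses $1/L$, respectively $|u_j|^2$, at the points $t_{1j}$ converge weakly, to $\mu$ and $\mu_s$. The total mass of $\mu$ is $c/(1-\rho_1)>c$. In limiting formulas, $T_2$ and $v$ denote their limits. Random quantities converge in probability unless stated otherwise.

**Step 1: reformulation.** Put $c_L=\kappa_1/L$. For $w\in(0,\infty)^L$ and $Q\succ0$, define

$$\Sigma=T_1+\frac1L\sum_lw_lX_lQX_l^H,\qquad H_l=\frac{w_l}LQ^{1/2}X_l^H\Sigma^{-1}X_lQ^{1/2},$$

$$\Psi(w,Q)=\frac1L\log\det\Sigma-\frac{c_L}L\sum_l\log w_l+\frac{c_L}{\kappa_2}\big[\operatorname{Tr}(T_2Q)-\log\det Q\big].$$

We have $Lw_l\,\partial\Psi/\partial w_l=\operatorname{Tr}H_l-c_L$. Stationarity in $Q$ reads

$$\frac1L\sum_lH_l=\frac{c_L}{\kappa_2}(I-Q^{1/2}T_2Q^{1/2}).$$

At a stationary point, set $(P_1,P_2)=(\Sigma^{-1},Q)$. Then $w_l=\kappa_1/q_l$ and (2) holds, so this pair is the RSKE.

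**Step 2: equal weights.** When $w_lQ=W$ for all $l$, write $\Sigma(W)$ and $H_l(W)$. For $z>-1$, let $(\theta,\eta)$ be the positive solution of

$$\theta=\int\frac{d\mu(t)}{t+z+\eta},\qquad \eta=\operatorname{Tr}\big[W(I+\theta W)^{-1}\big].\tag{18}$$

This solution exists and is unique. Indeed, under the first equation, $\eta\theta$ increases from zero with $\eta$, while $\operatorname{Tr}[\theta W(I+\theta W)^{-1}]$ decreases to zero.

We apply the deterministic equivalent for separable variance profiles [16, Theorem 1.1], with zero mean, row profile $(T_1+zI)^{-1}$ and spectral parameter $-1$. It states that

$$y^H\big[(\Sigma(W)+zI)^{-1}-(T_1+(z+\eta)I)^{-1}\big]y\to0\tag{19}$$

in mean square, uniformly over deterministic unit vectors $y$. We take $z=0$ until Step 5. Averaging (19) over a basis gives $L^{-1}\operatorname{Tr}\Sigma(W)^{-1}\to\theta$.

Let $\Sigma_{-l}$ omit sample $l$. Then $H_l=B_l(I+B_l)^{-1}$, where $B_l=L^{-1}W^{1/2}X_l^H\Sigma_{-l}^{-1}X_lW^{1/2}$. We have $\|\Sigma_{-l}^{-1}\|\le1$ and $|\operatorname{Tr}(\Sigma_{-l}^{-1}-\Sigma^{-1})|\le N_2$. Concentration of Gaussian quadratic forms and a union bound give

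$$\max_l\|H_l(W)-\bar H(W)\|\to0,\qquad \bar H(W)=\theta W(I+\theta W)^{-1}.\tag{20}$$

If $e^{-\epsilon}W\preceq W'\preceq e^\epsilon W$, the same inequalities hold between $\Sigma(W)$ and $\Sigma(W')$. This equicontinuity makes (20) uniform on compact sets of $W\succ0$.

Integrating the gradient, we find that $L^{-1}\log(\det\Sigma(W)/\det\Sigma(I))$ converges locally uniformly to a function $V$ with gradient $W^{-1/2}\bar H(W)W^{-1/2}$. By the Cauchy–Binet formula, $\det\Sigma(W)$ is a nonnegative combination of exponentials along every geodesic. Hence $V$ is g-convex.

**Step 3: the limiting solution.** Choose $\eta_0>0$ such that $g(t)=\eta_0/(t+\eta_0)$ satisfies $\int g\,d\mu=c$. Put $\theta_0=c/\eta_0$. Choose $w_0>0$ and $Q_0=\operatorname{diag}(\beta_j)\succ0$ such that

$$h_j:=\frac{\theta_0w_0\beta_j}{1+\theta_0w_0\beta_j}=\frac c{\kappa_2}(1-t_{2j}\beta_j),\qquad\sum_jh_j=c.\tag{21}$$

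For each $w_0$, the first equation determines $\beta_j$. The resulting $h_j$ increases strictly from $0$ to $\min(1,c/\kappa_2)$ with $w_0$. Since $c<N_2$ and $\kappa_2<N_2$, (21) has a unique solution, and $h\in\mathcal H$.

The pair $(\theta_0,\eta_0)$ solves (18) at $W=w_0Q_0$. Thus $(w_0,Q_0)$ is a stationary point of

$$\bar\Psi(w,Q)=V(wQ)-c\log w+\frac c{\kappa_2}\big[\operatorname{Tr}(T_2Q)-\log\det Q\big],$$

where $w$ is now a scalar. This function is g-convex, strictly so along geodesics that move $Q$. Hence $\bar\Psi(w,Q)>\bar\Psi(w_0,Q_0)$ whenever $Q\ne Q_0$.

Define the continuous function $\bar w(Q)$ by $\operatorname{Tr}[\theta_0\bar wQ(I+\theta_0\bar wQ)^{-1}]=c$. Then $\operatorname{Tr}\bar H(wQ)-c$ has the sign of $w-\bar w(Q)$. To see this, note that $\operatorname{Tr}\bar H=\eta\theta$. If $\eta\theta\le c$, then $\eta\le\eta_0$ and $\theta\ge\theta_0$, which forces $w\le\bar w(Q)$. The same holds with all inequalities reversed.

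**Step 4: convergence of the RSKE.** We adapt the comparison of extreme weights used for the unstructured estimator in [17]. Fix a small closed ball $\mathcal B$ around $Q_0$. Minimize $\Psi$ over the compact set

$$Q\in\mathcal B,\qquad |\log(w_l/\bar w(Q))|\le\epsilon\quad\text{for all }l.$$

On this set, $\Psi=\bar\Psi(\bar w(Q),Q)+O(\epsilon)+o(1)$, up to a term that does not depend on $(w,Q)$. For small $\epsilon$, a minimizer therefore has $Q$ in the interior of $\mathcal B$ with probability tending to one.

Suppose some $w_l$ equals its upper limit. Then $\Sigma\preceq\Sigma(e^\epsilon\bar w(Q)Q)$, and so

$$\operatorname{Tr}H_l\ge\operatorname{Tr}H_l(e^\epsilon\bar w(Q)Q)>c_L.$$

By (20) and Step 3, the last inequality holds for all $l$ and all $Q\in\mathcal B$ with probability tending to one. Decreasing $w_l$ would then decrease $\Psi$. The lower limit is excluded in the same way.

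The minimizer is thus a stationary point, so the RSKE exists with probability tending to one. Shrinking $\mathcal B$ and $\epsilon$ gives

$$P_2\to Q_0,\qquad \|P_1-\Sigma(w_0Q_0)^{-1}\|\to0.$$

**Step 5: the false alarm probability.** By (19), $L^{-1}\operatorname{Tr}P_1\to\theta_0$ and $u^HP_1u\to\eta_0^{-1}\int g\,d\mu_s$. The function $u^H(\Sigma+zI)^{-1}u$ is convex in $z$, so its derivative converges as well. This gives

$$u^HP_1^2u\to(1+\eta')\,\eta_0^{-2}\int g^2d\mu_s,$$

where $\eta'$ is the derivative of $\eta$ at $z=0$. Differentiating (18) yields

$$(1+\eta')^{-1}=1-c^{-2}\Big(\int g^2d\mu\Big)\sum_jh_j^2>0.$$

Given the training data, $|u^HP_1X_0P_2v|^2$ is exponential with mean $(u^HP_1^2u)(v^HP_2^2v)$. Also $q_0/L\to\theta_0\operatorname{Tr}Q_0$. Consequently $\Pr(\kappa_1\Lambda>\zeta)\to e^{-\nu_0\zeta}$, where

$$\nu_0=\frac{\int g\,d\mu_s}{\int g^2d\mu_s}\left(1-\frac{\int g^2d\mu}{c}\cdot\frac{\sum_jh_j^2}c\right)\frac{(v^HQ_0v)\operatorname{Tr}Q_0}{v^HQ_0^2v}.\tag{22}$$

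We have $0<g<1$, $\int g\,d\mu=c$ and $Q_0\propto\operatorname{diag}(h_j/(1-h_j))$. Hence

$$\nu_0\ge\Big(1-\frac1c\sum_jh_j^2\Big)\frac{\operatorname{Tr}Q_0}{\|Q_0\|}=\nu(h)\ge\nu_*.$$

The sequence of CMs was arbitrary, so this proves the upper bound in (7).

Conversely, fix $h\in\mathcal H$. The choice $t_{2j}\propto(1-\kappa_2h_j/c)(1-h_j)/h_j$ produces this $h$ in (21). Let $v$ be the coordinate vector of a largest $h_j$. Give $T_1$ exactly $\lfloor\kappa_1\rfloor$ eigenvalues equal to $1$ and the rest equal to $K$. Take $u$ in the first eigenspace.

The equation for $\eta_0$ becomes $(1-\rho_1)(1-g(1))=\rho_1g(K)$. Thus $\eta_0$ is of order $\sqrt K$, so $g(1)\to1$ and $g(K)\to0$ as $K\to\infty$. By (22), $\nu_0\to\nu(h)$. This proves (7).

**Step 6: evaluation of $\nu_*$.** Let $c<k_2$. The Cauchy–Schwarz inequality and $h_{\max}\le c/k_2$ give

$$\nu(h)\ge c(1-h_{\max})/h_{\max}\ge k_2-c.$$

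For the upper bound, put $r=\lceil k_2\rceil$ and take the vector with $r$ entries $c/r$ and the rest zero. Its mixtures with the constant vector $c/N_2$ lie in $\mathcal H$, and along them $\nu(h)\to r-c$.

Let $c\ge k_2$. The constraint $h_{\max}<c/\kappa_2$ is then automatic, and $\nu(h)\ge c^{-1}\sum_jh_j(1-h_j)$. This concave sum is minimized at a vertex of $\{h\in[0,1]^{N_2}:\sum_jh_j=c\}$, where it equals $\{c\}(1-\{c\})$.

To approach this value, take $h_1=1-\epsilon^2$ and $h_j=1-\epsilon$ for $2\le j\le\lfloor c\rfloor$. Choose the remaining entries positive, with the required sum, tending to $(\{c\},0,\dots,0)$. As $\epsilon\to0$, the first term dominates $\sum_jh_j/(1-h_j)$, and $\nu(h)\to\{c\}(1-\{c\})/c$. ∎
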